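\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\CIE}{CIE}
\DeclareMathOperator{\CMIE}{CMIE}

\begin{document}

\title{\large Validation of multimodal regression for circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2cm}

\begin{abstract}
The choice among multimodal regression estimators by means of held-out data is studied. It is shown that this choice cannot rest on the estimated modes alone: between any two modal sets on the circle, not both singletons, no rule does uniformly better than a coin toss, at any sample size. A rough location of the antimodes removes the obstruction. A selector that uses it is introduced, and an oracle inequality with minimax optimal remainder is proved for the integrated Hausdorff error of the modes. The candidates are arbitrary, no regularity in the predictor is required, and the inequality extends to real-valued responses. As a bandwidth selector, modal cross-validation is proved to be inconsistent, whereas the new method attains the smallest modal mean integrated error up to a constant factor under standard conditions.
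\end{abstract}

\section{Introduction}\label{sec:intro}

Angular measurements arise whenever a direction or a time within a cycle is recorded \citep{MJ}, and they often have several preferred values. An animal fleeing from a predator, for instance, may favour two escape directions, both depending on the angle of attack \citep{AC23}. A conditional mean direction then says little, and it may not exist. The natural target is the multifunction that assigns to each value of the predictor the local modes of the conditional density.

Multimodal regression goes back to \citet{Scott}. Its kernel estimator was computed by mean shift in \citet{ET} and analysed in Hausdorff distance by \citet{Chen}, and \citet{AC20} developed it for circular variables. The estimator depends on two smoothing parameters, one of which governs the number of branches. To choose the smoothing, \citet{Chen} minimize the volume of a prediction set, and \citet{ZH} propose a modal cross-validation criterion. The latter authors suspect that their criterion is inconsistent and call for a theory leading to a better one. \citet{AC20} adapt it to the circle and point out that it has no known link with the modal mean integrated error.

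Behind this lies a more basic question. Given $N$ fitted multifunctions, of any origin, can $n$ new observations tell which one is best? For the conditional mean they can. With bounded responses, the held-out squared error selects a candidate whose error is within a constant factor of the best, plus $O(\log N/n)$, whatever the predictor space and the regression function. Remainders of this kind are the subject of aggregation theory \citep{Ts03}. The global mode is not elicitable, that is, no fixed loss function is always minimized at it \citep{He,DF,HF}, but kernel losses with a shrinking bandwidth are a substitute \citep{Gn,DPS}. We know of no corresponding result for the set of local modes.

This paper answers the question. Theorem~\ref{th:no} shows that the modes alone cannot be validated, by kernel losses or by any other rule. Theorem~\ref{th:oracle} shows that they can be validated once each candidate also reports its \emph{antimodes} (local minima). If the conditional densities have smoothness $\beta\ge2$ in the response and nondegenerate critical points, the selected index $\hat k$ satisfies
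\begin{equation}\label{eq:intro}
\E\CIE(\hat k)\le C\min_{j\le N}\big\{\CIE(j)+p_j^A\big\}+C\Big(\frac{\log (nN)}{n}\Big)^{\frac{2(\beta-1)}{2\beta+1}} .
\end{equation}
Here $\CIE$ is the integrated circular Hausdorff error of the modes, and $p_j^A$ is the probability that the antimodes of candidate $j$ are wrong by more than a fixed small angle. The selector does not use $\beta$, and the dimension of the predictor plays no role. The term $p_j^A$ cannot be deleted, the constant cannot be made universal, and the remainder cannot be improved when $\log N$ is at least of order $\log n$.

The reason is convexity, whose role in elicitation is well known \citep{Gn}. The densities with given modes and antimodes form a convex set, while those with given modes do not. The remedy of reporting a second functional is familiar from \citet{FZ}. Our selector follows the minimum distance principle of \citet{Ya} and \citet{DL}, applied to statements about the sign of the derivative such as those of \citet{CM}.

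Section~\ref{sec:method} describes the selector and Section~\ref{sec:theory} contains the general results. Section~\ref{sec:bw} applies them to the choice of the smoothing parameters, and proves that modal cross-validation can lose an entire branch with probability tending to one.

\section{On the use of antimodes for validation}\label{sec:method}

\subsection{Circular response}

Let $\T=\R/2\pi\mathbb Z$, let $d$ be the arc distance and let $\Haus$ be the Hausdorff distance induced by $d$. The predictor $\Delta$ takes values in an arbitrary measurable space, and the response $\Phi\in\T$ has conditional density $f(\phi|\delta)$. Primes denote derivatives in $\phi$. The sets of local maxima and local minima of $f(\cdot|\delta)$ are $M(\delta)$ and $A(\delta)$, and their union is the set $Z(\delta)$ of \emph{turning points}.

A \emph{candidate} is a measurable pair of multifunctions $(M_k,A_k)$ whose values are finite, nonempty, disjoint sets that alternate around the circle. We have $N$ candidates and a validation sample $\{(\Delta_i,\Phi_i)\}_{i=1}^n$ of independent copies of $(\Delta,\Phi)$. If the candidates were fitted on an independent training sample, we condition on it. The error of candidate $k$ is
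\[
\CIE(k)=\E\,[1-\cos H_k(\Delta)],\qquad H_k(\delta)=\Haus(M_k(\delta),M(\delta)).
\]
This is the modal circular integrated error of \citet{AC20}, weighted by the law of the predictor. It lies between $2\pi^{-2}\E H_k^2$ and $\E H_k^2/2$, and it involves only the modes.

Fix $\delta$ and drop it from the notation. Put $Z_k=M_k\cup A_k$. Define $\sigma_k(\phi)=d(\phi,Z_k)$ on the arcs that run counterclockwise from an antimode to the next mode, and $\sigma_k(\phi)=-d(\phi,Z_k)$ on the other arcs. This function is $1$-Lipschitz, and its sign is the one that the candidate predicts for $f'$. Let $\sigma$ be the same function for the true pair $(M,A)$.

Choose a small angle $r>0$. A \emph{claim} of candidate $k$ is a pair $(\phi,e)\in\T\times\{-1,1\}$ such that
\[
e\,\sigma_k(\phi)\le -r\qquad\text{or}\qquad \phi=m+er\ \text{ for some } m\in M_k .
\]
It stands for the statement $ef'(\phi)\le0$. Thus a candidate commits itself to the sign of the slope away from its turning points, and on both sides of each of its modes. Candidate $j$ \emph{contests} the claim if $e\,\sigma_j(\phi)\ge r/2$. For each ordered pair $(j,k)$, including $j=k$, we define a test point $\phi_{jk}$, a weight $w_{jk}$ and a discrepancy $a_{jk}$ as follows.
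\begin{itemize}
\item If $j$ contests some claim $(\phi,e)$ of $k$, choose one and set $\phi_{jk}=\phi$, $w_{jk}=e/r$ and $a_{jk}=1$.
\item Otherwise, let $\phi_{jk}$ maximize $|\sigma_j|$ over $M_k$, and set $w_{jk}=\sigma_j(\phi_{jk})$ and $a_{jk}=|w_{jk}|$.
\end{itemize}
Choices are made by a fixed measurable rule. All three quantities are functions of $\delta$, and they are easy to compute because $\sigma_j$ and $\sigma_k$ are piecewise linear. Writing $\|u\|_n^2=n^{-1}\sum_i u(\Delta_i)^2$, let
\[
\alpha_{jk}=\|a_{jk}\|_n,\qquad \mu_{jk}=\frac1n\sum_{i=1}^n w_{jk}(\Delta_i)\,f'\big(\phi_{jk}(\Delta_i)\,|\,\Delta_i\big).
\]
A positive value of $\mu_{jk}$ is evidence against $k$, collected at the points suggested by $j$. Since $\mu_{jk}$ is linear in $f$, it can be estimated with no smoothing in the predictor. We use the de la Vall\'ee Poussin kernel $V_q(u)=(2\pi)^{-1}\sum_{|l|<2q}\min\{1,2-|l|/q\}\cos(lu)$ and put
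\begin{equation}\label{eq:T}
T_{jk}(q)=\frac1n\sum_{i=1}^n w_{jk}(\Delta_i)\,V_q'\big(\phi_{jk}(\Delta_i)-\Phi_i\big).
\end{equation}
Algorithm~\ref{alg} chooses $q$ by the method of \citet{Le} and returns the candidate with the least evidence against it.

\begin{algorithm}[ht]
\KwData{Candidates $\{(M_k,A_k)\}_{k=1}^N$, validation sample, angle $r$, confidence parameter $t$.}
1. Let $\mathcal Q$ be the set of powers of two in $[1,n]$. For $q\in\mathcal Q$ put $s(q)=(q^3t/n)^{1/2}$ and $B_{jk}(q)=r^{-1}s(q)\{\alpha_{jk}+s(q)\}$.\\
2. For each $(j,k)$, set $\hat\mu_{jk}=T_{jk}(q)$ for the smallest $q\in\mathcal Q$ such that $|T_{jk}(q)-T_{jk}(q')|\le4B_{jk}(q')$ for all $q'>q$ in $\mathcal Q$.\\
3. With the convention $0/0=0$, return an index $\hat k$ that minimizes
\[
S_k=\max_{j\le N}\ \min\Big\{\alpha_{jk},\ \frac{\max(\hat\mu_{jk},0)}{\alpha_{jk}}\Big\}.
\]
\caption{Validation with antimodes}\label{alg}
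\end{algorithm}

Neither $r$ nor $t$ needs fine tuning. The first must be small enough and the second large enough. When $N$ is polynomial in $n$, the universal values $r=1/\log n$ and $t=\log^2n$ cost only logarithmic factors, and they leave the constant in front of the error of the modes unchanged.

\subsection{Real-valued response}\label{subsec:real}

For a real response $Y$, scale the problem so that the turning points lie in $[-1,1]$. The values of a candidate are now alternating subsets of $[-1,1]$ whose outermost points are modes, and $\sigma_k$ is positive to the left of the first mode and negative to the right of the last. Claims are restricted to $[-2,2]$. In \eqref{eq:T}, replace $\Phi_i$ by $Y_i$ and multiply the $i$th term by $\chi(Y_i)$, where $\chi:\R\to[0,1]$ is a fixed smooth function, equal to one on $[-2,2]$ and supported in $(-3,3)$. The rest of the algorithm is unchanged.

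\section{Theoretical results}\label{sec:theory}

The following assumptions are required for every $\delta$.
\begin{itemize}
\item \textbf{(A)} For some $\beta\ge2$ and $L\ge1$, the density $f(\cdot|\delta)$ and its derivatives up to order $\ell=\lceil\beta\rceil-1$ are bounded by $L$, and its $\ell$th derivative is H\"older continuous with exponent $\beta-\ell$ and constant $L$.
\item \textbf{(M)} For some $\lambda,\rho>0$, the zeros of $f'(\cdot|\delta)$ are at least $\rho$ apart, $f'$ changes sign at each of them, and $|f'(\phi|\delta)|\ge\lambda\, d(\phi,Z(\delta))$ for all $\phi$.
\end{itemize}
Condition \textbf{(M)} is a quantitative form of the usual requirement that critical points be nondegenerate \citep[assumption (A3)]{Chen}. Such critical points persist under small perturbations, so \textbf{(M)} holds on every $C^2$-compact family of densities without degenerate critical points. Only measurability in $\delta$ is assumed. The number of branches may therefore jump, although, as in that work, a mode may not merge continuously with an antimode. By \textbf{(A)}, $f'$ is $L$-Lipschitz. Hence $\lambda\le L$ and
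\begin{equation}\label{eq:gamma}
f'(\phi|\delta)=\gamma(\phi,\delta)\,\sigma(\phi)\qquad\text{with }\lambda\le\gamma\le L .
\end{equation}

\subsection{Impossibility of validation from the modes alone}

For a finite nonempty $M\subset\T$, let $\mathcal F_M$ be the set of $C^\infty$ functions on $\T$ that have no degenerate critical point and whose set of local maxima is $M$. The next lemma shows how far this set is from being convex.

\begin{lemma}\label{lem:mid}
Let $|M|\ge2$, and let $g\in C^\infty(\T)$ satisfy $g'=0$ and $g''<0$ on $M$. Then there is a function $W$ with zero integral such that $g+W$ and $g-W$ both belong to $\mathcal F_M$.
\end{lemma}

\begin{proof}
Take distinct $m_1,m_2\in M$. The function $z(\phi)=\cos(\phi-\frac{m_1+m_2}2)-\cos\frac{m_1-m_2}2$ takes both signs and vanishes only at $m_1$ and $m_2$. Put
\[
v(\phi)=z(\phi)\exp\{cz(\phi)\}\prod_{m\in M}\{1-\cos(\phi-m)\}.
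\]
Since $\int v\to\pm\infty$ as $c\to\pm\infty$, we can choose $c$ with $\int v=0$. The zeros of $v$ are the points of $M$, and each has finite order at least two.

On an arc $(m,m')$ between consecutive points of $M$, consider $Q=g'/|v|$. Near $m$ it equals $-(\phi-m)^{-i}$ times a smooth positive function, for some $i\ge1$. Hence $Q\to-\infty$ at $m$, with $Q<0<Q'$ nearby. Likewise $Q\to+\infty$ at $m'$, with $Q>0$ and $Q'>0$ nearby. On the rest of the arc $Q$ is bounded. For large $\tau$, each of the equations $Q=\pm\tau$ therefore has exactly one solution in the arc, and $Q'>0$ there. As $v$ has constant sign on the arc, each of $g'\pm\tau v$ has exactly one zero in it, with positive derivative. On $M$ these functions vanish with derivative $g''<0$. Let $W$ be the primitive of $\tau v$ with zero integral.
\end{proof}

\begin{theorem}\label{th:no}
Let $M_1,\dots,M_N$, $N\ge2$, be distinct finite nonempty subsets of $\T$, at most one of them a singleton. There are classes $\mathcal P_1,\dots,\mathcal P_N$ of laws of $(\Theta,\Phi)$ with positive $C^\infty$ densities on the torus, such that under every law in $\mathcal P_j$ the predictor $\Theta$ is uniform and $M(\theta)=M_j$ for all $\theta$. All these laws satisfy \textbf{(M)}, and \textbf{(A)} for each $\beta$, with common constants. Moreover:
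\begin{itemize}
\item[(a)] there are laws $P_j\in\mathcal P_j$, $j\le N$, under which $\Phi$ has the same distribution;
\item[(b)] for every $n$ and every rule $\hat k$ based on $\{(\Theta_i,\Phi_i)\}_{i=1}^n$,
\[
\min_{j\le N}\ \inf_{P\in\mathcal P_j}P(\hat k=j)\le 1/N .
\]
\end{itemize}
\end{theorem}

Part (a) concerns fixed smooth models. A criterion that sees each validation case only through its response and its predicted modes has the same distribution under $P_1,\dots,P_N$, however it is tuned. This covers held-out modal cross-validation, the volume of prediction sets and all kernel losses. Part (b) shows that access to the predictor does not help uniformly. The exception is exact: if $M_1=\{m_1\}$ and $M_2=\{m_2\}$, a common marginal density would have a strict global maximum at both points.

\begin{proof}
\emph{Step 1: a common midpoint.} Let $M_\cup=\bigcup_jM_j$. Choose $m_0\in M_\cup$, taking the point of the singleton if there is one. Choose $m_0<z_1<z_2<m_0+2\pi$ with $M_\cup\setminus\{m_0\}\subset(z_1,z_2)$. Let $v_i$, $i=1,2$, be smooth on $\T$, negative on $(m_0,z_i)$ and positive on $(z_i,m_0+2\pi)$, with simple zeros. We may require that $v_1=1$, $v_2=-1$ and $v_1'=v_2'=-1$ on $M_\cup\setminus\{m_0\}$. By increasing $|v_i|$ on a small arc away from these points, we may also require that $\int v_i=0$. The primitives of $v_1$ and $v_2$ with zero integral belong to $\mathcal F_{\{m_0\}}$, and their average $g$ has $g'=0$ and $g''<0$ on $M_\cup$.

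Together with Lemma~\ref{lem:mid}, this shows that, for every $j$, $g$ is the midpoint of two elements of $\mathcal F_{M_j}$ with zero integral. Multiply all these functions by a small positive constant and add $1/(2\pi)$. We obtain positive densities $f_j^\pm\in\mathcal F_{M_j}$ whose midpoint $\bar g$ does not depend on $j$.

\emph{Step 2: a loop with average $\bar g$.} This step is an instance of the loop construction of convex integration \citep{Gr}. Fix $j$. Let $h$ be an increasing diffeomorphism of $\T$ that fixes $M_j$ pointwise and maps the antimodes of $f_j^+$ to those of $f_j^-$. Using the lift of $h$ that fixes the lifts of $M_j$, put $h_s=(1-s)\,\mathrm{id}+sh$. After normalization, the functions $f_j^-\circ h_s$ form a path of positive densities in $\mathcal F_{M_j}$. Its endpoint has the same modes and antimodes as $f_j^+$, so the segment between these two also lies in $\mathcal F_{M_j}$. Reparametrization gives a smooth path $F_s$, $0\le s\le1$, from $f_j^-$ to $f_j^+$.

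Let $\zeta:\T\to[0,1]$ be smooth, equal to $0$ on one arc of length $\pi(1-\eta)$ and to $1$ on another. The function $D=\bar g-(2\pi)^{-1}\int F_{\zeta(\theta)}\,d\theta$ has zero integral and $C^2$ norm $O(\eta)$, and $D'=0$ on $M_j$. The path is compact. For small $\eta$, therefore, $G_{j,\theta}=F_{\zeta(\theta)}+D$ is a positive density with no degenerate critical point and with $|M_j|$ local maxima. The points of $M_j$ are still maxima, so $G_{j,\theta}\in\mathcal F_{M_j}$. Its average over $\theta$ is exactly $\bar g$.

Let $\mathcal P_j$ consist of the laws with densities $(2\pi)^{-1}G_{j,\psi(\theta)}(\phi)$, where $\psi:\T\to\T$ is smooth. Conditions \textbf{(A)} and \textbf{(M)} hold by compactness of the family $\{G_{j,\theta}\}$. The choice $\psi=\mathrm{id}$ proves (a).

\emph{Step 3: randomization.} As in other hardness results for conditional problems, such as that of \citet{SP}, we hide the dependence on $\theta$ at a fine scale. Divide $\T$ into $J$ equal cells. Let $\chi_l$ be smooth, equal to one on cell $l$ and zero outside that cell and its two neighbours. Take $\psi=\sum_l\xi_l\chi_l$ modulo $2\pi$, with independent $\xi_l$ uniform on $[0,2\pi]$. Except with probability at most $3n^2/J$, the indices of the cells containing $\Theta_1,\dots,\Theta_n$ are at cyclic distance at least three from one another. Given such predictors, the $\psi(\Theta_i)$ are independent and uniform, so the $\Phi_i$ are independent with density $\bar g$. The law of the sample, averaged over $\psi$, is thus within $3n^2/J$ in total variation of a law that does not depend on $j$. It follows that $\sum_j\inf_{P\in\mathcal P_j}P(\hat k=j)\le1+3Nn^2/J$. Let $J\to\infty$.
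\end{proof}

Part (a) carries over to finite subsets of $\R$ that share their two extreme points. Scale these points to $\pm\pi$, identify them, and use joint densities proportional to $\omega(y)G_{j,\theta}(y)$. Here $\omega$ is smooth, positive, equal to one on $[-\pi,\pi]$ and nonincreasing in $|y|$, with $|\omega'/\omega|\ge1+\sup|G_{j,\theta}'/G_{j,\theta}|$ for $|y|\ge\pi+\rho/2$. No mode appears outside $[-\pi,\pi]$, and the marginal density of $Y$ is proportional to $\omega\bar g$ for every $j$.

\subsection{Oracle inequality for the selector}

Throughout this subsection \textbf{(A)} and \textbf{(M)} hold, $0<r\le\rho/10$ and $1\le t\le n$. The letter $C$ denotes constants that depend only on $\beta$, $L$ and $\lambda$, and
\[
\varepsilon=(t/n)^{(\beta-1)/(2\beta+1)} .
\]
Since $\rho\le\pi$, we have $1/r\ge\pi$. Consequently $|w_{jk}|\le a_{jk}/r$ and $|w_{jk}|\le1/r$.

Candidate $k$ is called \emph{accurate} at $\delta$ if $\Haus(M_k(\delta),M(\delta))$ and $\Haus(A_k(\delta),A(\delta))$ are both at most $r/4$. Let $E_k(\delta)=H_k(\delta)$ if it is accurate and $E_k(\delta)=1/r$ otherwise. The following deterministic lemma is the core of the argument. In it the antimodes matter only through accuracy.

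\begin{lemma}\label{lem:geo}
Fix $\delta$, $j$ and $k$, and write $a=a_{jk}$ and $U=w_{jk}f'(\phi_{jk}|\delta)$. Then
\[
\text{(i) } U\le LaE_k,\qquad \text{(ii) } U\ge\frac\lambda4a^2-2LaE_j,\qquad \text{(iii) } H_k\le\pi a+E_j .
\]
\end{lemma}

\begin{proof}
Suppose that a candidate $i$ is accurate. The arc of radius $r/4$ around a true mode contains no point of $A_i$. By alternation it contains exactly one point of $M_i$, which we call the partner of that mode. The same holds for antimodes. The functions $|\sigma_i|$ and $|\sigma|$ differ by at most $r/4$. The signs of $\sigma_i$ and $\sigma$ can differ only between a turning point and its partner, where $|\sigma_i|+|\sigma|\le r/4$. Hence
\begin{equation}\label{eq:sup}
|\sigma_i-\sigma|\le r/4\quad\text{on }\T .
\end{equation}
Because $\rho\ge10r$, within distance $3r$ of a true mode $m$ with partner $m_i$ we have
\begin{equation}\label{eq:loc}
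\sigma(\phi)=m-\phi,\qquad\sigma_i(\phi)=m_i-\phi,\qquad|\sigma_i(\phi)-\sigma(\phi)|\le H_i .
\end{equation}

We always have $|U|\le La/r$, which gives (i) if $k$ is not accurate. If $k$ is accurate, \eqref{eq:loc} shows that each of its claims satisfies $e\sigma_k(\phi)\le-r$, and then $ef'(\phi)<0$ by \eqref{eq:sup} and \eqref{eq:gamma}. So $U<0$ if a claim is contested. Otherwise $\phi_{jk}\in M_k$ and $|f'(\phi_{jk})|\le LH_k$. This proves (i).

If $j$ is not accurate, (ii) follows from $|U|\le La/r$ and $\lambda a^2/4\le La/r$, and (iii) follows from $H_k\le\pi\le1/r$. If $j$ is accurate and contests the chosen claim $(\phi,e)$, then $a=1$ and $e\sigma(\phi)\ge r/4$. Hence $U\ge\lambda/4$, and (iii) is trivial. It remains to treat the case where $j$ is accurate and contests no claim of $k$.

\emph{Every $m'\in M_k$ is within $2r$ of a true mode.} The claims $(m'+r,1)$ and $(m'-r,-1)$ are not contested, so \eqref{eq:sup} gives
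\begin{equation}\label{eq:two}
\sigma(m'+r)<3r/4,\qquad\sigma(m'-r)>-3r/4 .
\end{equation}
As $\sigma$ is $1$-Lipschitz, $|\sigma(m')|<7r/4$, and there is a true turning point within this distance of $m'$. If it were an antimode, $\sigma$ would have slope one on $[m'-r,m'+r]$ and would increase there by $2r$, contradicting \eqref{eq:two}.

\emph{Every true mode $m$ is within $2r$ of $M_k$.} Otherwise $[m-2r,m+2r]$ contains no mode of $k$, and hence at most one antimode of $k$. If there is one in $[m,m+2r]$, then $\sigma_k(m-r)\le-r$. If there is one in $[m-2r,m]$, then $\sigma_k(m+r)\ge r$. If there is none, $\sigma_k$ has constant sign on the arc, and again one of these two inequalities holds. So $(m-r,1)$ or $(m+r,-1)$ is a claim of $k$. Candidate $j$ would contest it, because $\sigma_j(m-r)\ge3r/4$ and $\sigma_j(m+r)\le-3r/4$.

A point within $2r$ of a true mode has that mode as its nearest true turning point. The two facts above therefore give $H_k=\max_{m'\in M_k}|\sigma(m')|$. By \eqref{eq:loc}, $|\sigma_j-\sigma|\le H_j$ on $M_k$. Thus $H_k\le a+H_j$, which implies (iii). Finally, evaluating \eqref{eq:gamma} at $\phi_{jk}$,
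\[
U=\gamma\sigma_j\sigma=\gamma a^2+\gamma\sigma_j(\sigma-\sigma_j)\ge\lambda a^2-LaH_j . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lep}
With probability at least $1-2nN^2\exp\{-t/(2L+2)\}$,
\[
|\hat\mu_{jk}-\mu_{jk}|\le Cr^{-1}\varepsilon(\alpha_{jk}+\varepsilon)\qquad\text{for all }j,k .
\]
\end{lemma}

\begin{proof}
Condition on the predictors and omit the indices $j,k$. The Fourier series of $V_q$ gives $\|V_q'\|_\infty\le q^2$ and $\|V_q'\|_2^2\le q^3$. The terms of \eqref{eq:T} are thus bounded by $q^2/r$, and their average variance is at most $Lq^3\alpha^2/r^2$. Bernstein's inequality \citep[Chap.~2]{BLM} yields, with $s=s(q)$,
\[
\PP\{|T(q)-\E T(q)|>B(q)\}\le2\exp\Big\{-\frac{q^3t(\alpha+s)^2}{2Lq^3\alpha^2+\frac43q^2s(\alpha+s)}\Big\}\le2\exp\Big\{-\frac t{2L+2}\Big\}.
\]
Since $|\mathcal Q|\le n$, with the stated probability none of these deviations occurs.

The expectation $\E T(q)$ is obtained from $\mu$ by replacing $f'$ with $V_q*f'$. The kernel $V_q$ is twice one Fej\'er kernel minus another, so $\|V_q\|_1\le3$, and it reproduces trigonometric polynomials of degree $q$. By Jackson's theorem \citep[Chap.~7]{DVL}, such a polynomial approximates $f'$ uniformly within $Cq^{1-\beta}$. Hence $|\E T(q)-\mu|\le Kr^{-1}\alpha q^{1-\beta}$ for some $K=K(\beta,L)\ge1$.

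Let $q_*$ be the smallest power of two with $Kq_*^{1-\beta}\le s(q_*)$. Then $q_*\le2(K^2n/t)^{1/(2\beta+1)}$ and $s(q_*)\le C\varepsilon$. If $q_*>n$, then $n$ is bounded in terms of $K$, and the assertion follows from the crude bound $|\hat\mu-\mu|\le(n^2+L)\alpha/r$. Otherwise, $|T(q)-\mu|\le2B(q)$ for all $q\ge q_*$ in $\mathcal Q$. As $B$ is increasing, $q_*$ passes the test in step 2 of the algorithm. The selected $q$ is therefore at most $q_*$, and $|\hat\mu-\mu|\le4B(q_*)+2B(q_*)$.
\end{proof}

\begin{theorem}\label{th:oracle}
Assume \textbf{(A)} and \textbf{(M)}, and let $0<r\le\rho/10$ and $1\le t\le n$. Let $p_k$ be the probability that candidate $k$ is not accurate at $\Delta$, and put $R_k=\CIE(k)+r^{-2}p_k$. With probability at least $1-4nN^2\exp\{-t/(2L+2)\}$, every $k$ satisfies
\begin{equation}\label{eq:proxy}
S_k^2\le C\big(R_k+r^{-2}\varepsilon^2\big),\qquad
\CIE(k)\le C\big(S_k^2+\min_jR_j+r^{-2}\varepsilon^2\big).
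\end{equation}
In particular, with $C$ depending only on $\beta$, $L$ and $\lambda$,
\begin{equation}\label{eq:oracle}
\CIE(\hat k)\le C\min_{j\le N}\Big\{\CIE(j)+\frac{p_j}{r^2}\Big\}+\frac C{r^2}\Big(\frac tn\Big)^{\frac{2(\beta-1)}{2\beta+1}} .
\end{equation}
\end{theorem}

\begin{proof}
Average parts (i) and (ii) of Lemma~\ref{lem:geo} over the sample. The Cauchy--Schwarz inequality gives
\[
\frac\lambda4\alpha_{jk}^2-2L\alpha_{jk}\|E_j\|_n\le\mu_{jk}\le L\alpha_{jk}\|E_k\|_n .
\]
On the event of Lemma~\ref{lem:lep}, every pair with $\alpha_{jk}>\varepsilon$ therefore satisfies
\begin{equation}\label{eq:sand}
\frac\lambda4\alpha_{jk}-2L\|E_j\|_n-\frac{C\varepsilon}r\le\frac{\hat\mu_{jk}}{\alpha_{jk}}\le L\|E_k\|_n+\frac{C\varepsilon}r .
\end{equation}
The other pairs contribute at most $\varepsilon$ to $S_k$. Hence
\begin{equation}\label{eq:up}
S_k\le L\|E_k\|_n+C\varepsilon/r .
\end{equation}
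Now fix any $j$. Either $\alpha_{jk}\le\max(\varepsilon,S_k)$, or \eqref{eq:sand} applies and the definition of $S_k$ forces $\hat\mu_{jk}/\alpha_{jk}\le S_k$. In both cases $\alpha_{jk}\le C(S_k+\|E_j\|_n+\varepsilon/r)$. By Lemma~\ref{lem:geo}(iii),
\begin{equation}\label{eq:down}
\|H_k\|_n\le C\big(S_k+\|E_j\|_n+\varepsilon/r\big).
\end{equation}

The variables $E_k^2$ and $H_k^2$ take values in $[0,r^{-2}]$, so the variance of each is at most $r^{-2}$ times its mean. By Bernstein's inequality, except with probability $2N\exp(-t)$, all $k$ satisfy
\[
\|E_k\|_n^2\le2\,\E E_k^2+\frac{Ct}{nr^2},\qquad\E H_k^2\le2\|H_k\|_n^2+\frac{Ct}{nr^2}.
\]
Moreover $t/n\le\varepsilon^2$, $\E E_k^2\le\pi^2R_k/2$ and $\CIE(k)\le\E H_k^2/2$. Substitution in \eqref{eq:up} and \eqref{eq:down} gives \eqref{eq:proxy}. Since $S_{\hat k}\le S_j$ for every $j$, \eqref{eq:oracle} follows.
\end{proof}

To obtain \eqref{eq:intro}, fix $r$ and take $t=(2L+2)\log(4n^2N^2)$; if this exceeds $n$, the bound is trivial. The exceptional probability is $1/n$. Markov's inequality gives $p_j\le p_j^A+\CIE(j)/\{1-\cos(r/4)\}$, where $p_j^A=\PP\{\Haus(A_j(\Delta),A(\Delta))>r/4\}$. For $\beta=3$ the remainder is $n^{-4/7}$ up to logarithms. In every predictor dimension $D\ge1$, this is smaller than the rate $n^{-4/(7+D)}$ that follows from \citet[Theorem~5]{Chen} for the kernel estimator.

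Theorem~\ref{th:oracle} also holds in the setting of Section~\ref{subsec:real}. Assume \textbf{(A)} on $\R$ and \textbf{(M)} on $[-2,2]$ with $\rho\le1$, and assume that the turning points in $[-2,2]$ lie in $[-1,1]$, the outermost ones being modes. The proof of Lemma~\ref{lem:geo} then evaluates $f'$ only on $[-2,2]$, and it is unchanged. Lemma~\ref{lem:lep} applies to $\chi f$, regarded as a function on $\T$, whose derivative equals $f'$ on $[-2,2]$. Since $H_k\le2$, the error $\CIE(k)$ is equivalent to the integrated squared Hausdorff error $\E H_k^2$ used by \citet{ZH}.

\subsection{Optimality of the oracle inequality}

The term $p_j$ cannot be deleted. Indeed, complete the sets of Theorem~\ref{th:no} with any fixed antimodes. Then $\min_j\CIE(j)=0$, while the worst-case risk of every selector is bounded below uniformly in $n$. The next result concerns the remainder and the leading constant.

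\begin{theorem}\label{th:lower}
Fix $\beta\ge2$. Let $\mathcal P(\lambda)$ be the class of laws with a uniform predictor on $\T$ that satisfy \textbf{(A)} and \textbf{(M)} with $L=\rho=1$. There is $c=c(\beta)>0$ with the following properties.
\begin{itemize}
\item[(a)] For $2\le N\le2^n$ there are $N$ candidates such that, for every estimator $\hat M$, some law in $\mathcal P(1/30)$ has one of the candidates as its true pair $(M,A)$ and satisfies
\[
\E\CIE(\hat M)\ge c\,(\log N/n)^{2(\beta-1)/(2\beta+1)} .
\]
\item[(b)] For every small $\lambda$ there are two candidates such that, for every $n$ and every selector,
\[
\sup\Big\{\E\CIE(\hat k)-\frac c\lambda\min_j\CIE(j)\Big\}\ge\frac14 ,
\]
where the supremum is over the laws in $\mathcal P(\lambda)$ for which the antimodes of both candidates are exact.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We use Assouad's method \citep[Chap.~2]{Ts09}. Let $J=\lfloor\log_2N\rfloor$ and $b=(J/n)^{1/(2\beta+1)}\le1$. Let $\psi$ be smooth, odd and supported in $[-1,1]$, with $\psi(u)=u$ for $|u|\le1/2$. For a small $c_0=c_0(\beta)$, define on $[-\pi,\pi]$
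\[
f_\pm(\phi)=\frac{2+\cos\phi}{4\pi}\pm c_0b^\beta\psi(\phi/b).
\]
These are densities, bounded below by $1/(8\pi)$, and they satisfy \textbf{(A)} with $L=1$. On $[-1,1]$ we have $f_\pm''\le-1/30$, and the only zero of $f_\pm'$ is $\pm m$, where $\sin m=4\pi c_0b^{\beta-1}$ and $0<m\le b/2$. Elsewhere $|f_\pm'(\phi)|=|\sin\phi|/(4\pi)\ge d(\phi,\{\pm m,\pi\})/(3\pi^2)$. So \textbf{(M)} holds with $\lambda=1/30$.

Divide the predictor circle into $J$ equal cells and assign $f_+$ or $f_-$ to each. The true pairs of these $2^J$ models, with repetitions, are the candidates. If two models differ in one cell, the Kullback--Leibler divergence between their sample laws is at most $C(n/J)c_0^2b^{2\beta+1}\le1/2$. Their total variation distance is then at most $1/2$. At any $\theta$ in that cell, $\hat M(\theta)$ is at Hausdorff distance at least $m$ from $\{m\}$ or from $\{-m\}$. The probability of an error of at least $m$, averaged over the two models, is therefore at least $1/4$. Averaging over all models and over $\theta$ gives a risk of at least $(1-\cos m)/4$, which has the stated order.

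(b) Let $u\in\mathcal F_{\{\pi/2\}}$ have zero integral and antimode $\pi$. Scale it so that $1/(2\pi)+u$ is a positive density satisfying \textbf{(A)} with $L=1$. It satisfies \textbf{(M)} with $\rho=1$ and some $\lambda_0$. Put $s=\lambda/\lambda_0\le1$. The candidates are $(\{\pi/2\},\{\pi\})$ and $(\{-\pi/2\},\{\pi\})$, labelled $+$ and $-$. Under the prior $\Pi_\pm$, each of $J$ equal cells independently receives the density $1/(2\pi)+su(\pm\phi)$ with probability $1/(1+s)$, and $1/(2\pi)+u(\mp\phi)$ otherwise.

The mean density in a cell is the same under both priors. The two laws of the sample therefore agree on the event that no cell is visited twice, whose probability tends to one as $J\to\infty$. Under one of the priors, say $\Pi_+$, the selector thus picks the opposite candidate with probability at least $1/2-o(1)$. The error of that candidate tends in probability to $2/(1+s)\ge1$, while the prior mean of the error of candidate $+$ is at most $2s$. The prior mean of $\E\CIE(\hat k)-(8s)^{-1}\min_j\CIE(j)$ is consequently at least $1/4-o(1)$.
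\end{proof}

\section{Bandwidth selection}\label{sec:bw}

We now return to the estimator of \citet{AC20} on the torus. Let $K_\kappa$ be the von Mises density with mean zero and concentration $\kappa$, and let
\[
\hat f_{\nu,\kappa}(\theta,\phi)=\frac1n\sum_{i=1}^nK_\nu(\theta-\Theta_i)K_\kappa(\phi-\Phi_i).
\]
This function is analytic in $\phi$. It is not constant in $\phi$, because no Fourier coefficient of $K_\kappa$ vanishes. Its local maxima $\hat M_{\nu,\kappa}(\theta)$ and its local minima therefore form a candidate. The minima require only a one-dimensional search between consecutive modes. We write $\CMIE(\nu,\kappa)$ for the expected error of this candidate, and we consider the grids
\[
\mathcal G_n=\Big\{(\nu,\kappa)\in\{1,2,\dots\}^2:\ \nu^{1/2}\kappa^{5/2}\le\frac n{\log^4n}\Big\},\qquad
\mathcal G_n^*=\{(\nu,\kappa)\in\mathcal G_n:\ \nu,\kappa\ge\log^2n\}.
\]
Up to logarithms, $\mathcal G_n^*$ is the range allowed by condition (A4) of that paper. For large $n$, $|\mathcal G_n|\le n^3$.

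\begin{lemma}\label{lem:unif}
Let the joint density be bounded. For large $n$, with probability at least $1-n^{-4}$,
\[
\max_{(\nu,\kappa)\in\mathcal G_n}\ \max_{l=1,2}\ \sup_{\theta,\phi}\big|\partial_\phi^l(\hat f_{\nu,\kappa}-\E\hat f_{\nu,\kappa})\big|\le(\log n)^{-5/4},
\]
and the same bound holds for all the leave-one-out estimators.
\end{lemma}

\begin{proof}
For $\kappa\ge1$, the von Mises density satisfies $\|K_\kappa^{(l)}\|_\infty\le C_l\kappa^{(l+1)/2}$ and $\|K_\kappa^{(l)}\|_2^2\le C_l\kappa^{l+1/2}$. The size and the variance of each summand are thus at most $C\nu^{1/2}\kappa^{5/2}\le Cn/\log^4n$. By Bernstein's inequality, a deviation of $(\log n)^{-5/4}/2$ at a given point has probability at most $2\exp(-c\log^{3/2}n)$. The functions involved have Lipschitz constants bounded by a power of $n$. A union bound over a net of polynomial size, over $\mathcal G_n$ and over the omitted observation completes the proof.
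\end{proof}

\subsection{Inconsistency of modal cross-validation}

Let $\hat M_{-i}$ be the estimator computed without the $i$th observation. The circular version of the criterion of \citet{ZH} is
\[
CV(\nu,\kappa)=\frac1n\sum_{i=1}^n|\hat M_{-i}(\Theta_i)|^2\min_{m\in\hat M_{-i}(\Theta_i)}\{1-\cos(\Phi_i-m)\}.
\]

\begin{prop}\label{prop:cv}
Let $f(\theta,\phi)=(2\pi)^{-2}\{1+b\cos(\phi-\theta)+\frac14\cos2(\phi-\theta)\}$ with $1/2<b<3/4$, so that $M(\theta)=\{\theta,\theta+\pi\}$. For all but countably many $b$, the estimator that minimizes $CV$ over $\mathcal G_n$ has a single branch with probability tending to one. Its error $\CIE$ tends in probability to $2$, the largest possible value.
\end{prop}

\begin{proof}
Let $u=\phi-\theta$, let $I_l$ be the modified Bessel functions, and put $x=I_2(\nu)I_2(\kappa)/\{I_1(\nu)I_1(\kappa)\}$. Then
\[
\partial_\phi\E\hat f_{\nu,\kappa}=-\frac{I_1(\nu)I_1(\kappa)}{4\pi^2I_0(\nu)I_0(\kappa)}\,(b+x\cos u)\sin u .
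\]
The ratios $I_1/I_0$ and $I_2/I_1$ are positive and tend to one at infinity. So the first factor is bounded away from zero, and the values of $x$ over integer $\nu$ and $\kappa$ have a countable closure. Take $b$ outside this closure. The critical points of $\E\hat f_{\nu,\kappa}$ are then nondegenerate uniformly in $\nu$ and $\kappa$. The only mode is $u=0$ if $x<b$, and the modes are $u=0$ and $u=\pi$ if $x>b$.

On the event of Lemma~\ref{lem:unif}, the full and the leave-one-out estimators have the same number of modes as $\E\hat f_{\nu,\kappa}$, at distance $o(1)$ from these points, uniformly over $\theta$ and $\mathcal G_n$. By the law of large numbers, uniformly over $\mathcal G_n$,
\[
CV(\nu,\kappa)=o_P(1)+\begin{cases}\E\{1-\cos(\Phi-\Theta)\}=1-b/2&\text{if }x<b,\\[2pt]
4\,\E\{1-|\cos(\Phi-\Theta)|\}=4-26/(3\pi)&\text{if }x>b.\end{cases}
\]
The first limit is below $1$ and the second is above $1$. The first case occurs at $\nu=\kappa=1$, since $I_2(1)\le I_1(1)/4$. Hence the minimizer has $x<b$ with probability tending to one, and its Hausdorff error tends to $\pi$ uniformly in $\theta$.
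\end{proof}

\subsection{Validation with antimodes for circular regression}

Split a sample of size $2n$ into two halves. Compute the candidates indexed by $\mathcal G_n$ from the first half, and run Algorithm~\ref{alg} on the second with $r=1/\log n$ and $t=\log^2n$. The procedure involves no unknown constant.

\begin{prop}\label{prop:bw}
Let the joint density $f$ be three times continuously differentiable on the torus, with $|\partial_\phi f|+|\partial_\phi^2f|>0$ everywhere. There is a constant $C$, depending on $f$, such that for large $n$
\begin{equation}\label{eq:bw}
\E\CIE(\hat k)\le C\min_{(\nu,\kappa)\in\mathcal G_n^*}\CMIE(\nu,\kappa)+Cn^{-4/7}\log^4n=O(n^{-1/2}).
\end{equation}
Suppose also that no convex combination of $\partial_\theta^2\partial_\phi f$ and $\partial_\phi^3f$ vanishes identically on the graph of $M$. Then the minimum is of exact order $n^{-1/2}$, and the ratio of $\E\CIE(\hat k)$ to this minimum stays bounded.
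\end{prop}

\begin{proof}
No section $f(\theta,\cdot)$ is identically zero, so the density of $\Theta$ is bounded away from zero. By compactness, \textbf{(M)} holds, and so does \textbf{(A)} with $\beta=3$. The bias of $\partial_\phi\hat f_{\nu,\kappa}$ is uniformly $O(\nu^{-1}+\kappa^{-1})$, and that of $\partial_\phi^2\hat f_{\nu,\kappa}$ is $O(\nu^{-1/2}+\kappa^{-1/2})$. On the event of Lemma~\ref{lem:unif}, the errors in these two derivatives are thus $o(r)$ and $o(1)$, uniformly over $\mathcal G_n^*$. By \textbf{(M)}, $\partial_\phi\hat f_{\nu,\kappa}$ then has the sign of $\partial_\phi f$ at distance $r/4$ or more from $Z(\theta)$. It is strictly monotone within $r/4$ of each true turning point. So for large $n$ every candidate in $\mathcal G_n^*$ is accurate at every $\theta$, and its $p_j$ is zero.

Apply Theorem~\ref{th:oracle} conditionally on the first half of the sample. For large $n$ the exceptional probability is at most $1/n$, and $r^{-2}\varepsilon^2\le n^{-4/7}\log^4n$. Taking expectations gives the inequality in \eqref{eq:bw}.

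On the same event, the mean value theorem shows that the squared Hausdorff error at $\theta$ is bounded above and below by constant multiples of $\sum_{m\in M(\theta)}|\partial_\phi\hat f_{\nu,\kappa}(\theta,m)|^2$. The complementary event changes the expectations by $O(n^{-2})$, because $|\partial_\phi\hat f_{\nu,\kappa}|\le Cn$. Uniformly over $\mathcal G_n^*$ and the graph of $M$, on which $f$ is bounded away from zero, Taylor expansion gives
\[
\E\,\partial_\phi\hat f_{\nu,\kappa}=\frac{\partial_\theta^2\partial_\phi f}{2\nu}+\frac{\partial_\phi^3f}{2\kappa}+o\Big(\frac1\nu+\frac1\kappa\Big),\qquad
\operatorname{Var}\big(\partial_\phi\hat f_{\nu,\kappa}\big)\asymp\frac{\nu^{1/2}\kappa^{3/2}}n .
\]
Hence $\CMIE(\nu,\kappa)\le C(\nu^{-2}+\kappa^{-2}+\nu^{1/2}\kappa^{3/2}/n)$, which is $O(n^{-1/2})$ at $\nu=\kappa=\lceil n^{1/4}\rceil$. Under the additional hypothesis, the integrated squared bias is at least $c(\nu^{-1}+\kappa^{-1})^2$, by compactness of the set of convex combinations. The same three terms then bound $\CMIE(\nu,\kappa)$ from below, up to a constant. Their sum is at least $n^{-1/2}$, by the inequality between arithmetic and geometric means with weights $1/8$, $3/8$ and $1/2$.
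\end{proof}

Inequality \eqref{eq:bw} applies in particular to the models of Proposition~\ref{prop:cv}. On the same grid of smoothing parameters, modal cross-validation tends to the largest possible error, while validation with antimodes has expected error $O(n^{-1/2})$.

\end{document}
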